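\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Adam}{\textsc{Adam}}

\title{Stochastic \Adam{} Finds the Euclidean Max-Margin Classifier:\\
A Sharp Threshold on Its Second-Moment Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the implicit bias of mini-batch \Adam{} for logistic regression on separable data, with a constant learning rate and a stability constant $\epsilon>0$. For $\epsilon>0$, the answer was known for full-batch \Adam{} and for \textsc{RMSProp} with a decaying learning rate. We show that for all hyper-parameters, almost surely, either the loss stays bounded away from zero or the iterates stay within bounded distance of those of gradient descent. In the second case their direction converges to the Euclidean max-margin classifier. We prove that the second case has probability one once the memory $1/(1-\beta_2)$ spans $C/\gamma$ epochs, where $\gamma$ is a normalized margin. This holds for every $\epsilon>0$ and every learning rate below a bound that does not depend on $\epsilon$. A data set in four dimensions shows that the threshold is sharp up to an absolute constant. We also give two conditions under which the learning rate can be arbitrarily large.
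\end{abstract}

\section{Introduction}
Training a linear classifier with the logistic loss means minimizing
\[
L(w)=\frac1n\sum_{i=1}^n\ell_i(w),\qquad \ell_i(w)=\log\big(1+e^{-\ip{x_i}{w}}\big),
\]
where each label has been absorbed into $x_i\in\R^d$. On separable data $L$ has no minimizer, and the optimizer decides which of the many separating directions is learned. Gradient descent (GD) selects the direction of largest Euclidean margin \cite{soudry}. So do SGD \cite{nacson} and SGD with momentum \cite{wang}. We ask the same question for \Adam{} \cite{kingma}. Given a mini-batch gradient $g_t$ at $w_t$, and starting from $m_0=v_0=0$, it computes
\begin{equation}\label{eq:adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
w_{t+1}=w_t-\eta\,\frac{m_t}{\phi(\sqrt{v_t})},
\end{equation}
with $\beta_1,\beta_2\in[0,1)$, $\eta>0$ and $\phi(s)=s+\epsilon$. We call $1/\phi(\sqrt{v_t})$ the adaptive learning rate (A-LR).

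The answer depends on $\epsilon$. With $\epsilon=0$ and a decaying learning rate, full-batch \Adam{} maximizes the $\ell_\infty$ margin \cite{zzc}, and per-sample \Adam{} can select other directions \cite{baek}. Implementations use $\epsilon>0$. For that case, Wang et al.\ \cite{wang} proved convergence to the Euclidean max-margin direction for full-batch \Adam{} with a small constant learning rate. They also proved it for \textsc{RMSProp} ($\beta_1=0$) with shuffled epochs, a decaying learning rate and $\beta_2$ close to one. They left stochastic \Adam{} open, because the behavior of the loss under a constant learning rate was unknown even for $\beta_1=0$. Fan and Szepesv\'ari \cite{fan} recently quantified the passage from the $\ell_\infty$ bias to the Euclidean bias, again for full batches.

The difficulty is that $v_t$ is correlated with the sampled gradients, so the mean step need not be a descent direction \cite{reddi}. It is known that taking $\beta_2$ close to one, depending on the problem, counters this effect \cite{shi,zhang}. Those results concern gradient norms and do not identify the classifier. Large constant learning rates on separable data have been analyzed for GD and SGD \cite{wu,emm}, where the correlation is absent.

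We prove the following results.
\begin{itemize}
\item For all hyper-parameters and batch sizes, \Adam{} follows GD up to a bounded error, almost surely on the event that its loss takes arbitrarily small values (Theorem~\ref{th:bias}).
\item With batch size $b$, this event has probability one if $(n/b)(1-\beta_2)\le c_0\gamma$ and $\eta$ is small. Neither requirement involves $\epsilon$ (Theorem~\ref{th:memory}). This answers the question left open in \cite{wang}.
\item Any learning rate is allowed if the range of the A-LR is narrow compared with the margin (Theorem~\ref{th:range}), or if $\beta_2$ is close enough to one (Theorem~\ref{th:any}). These two results also cover shuffled epochs and full batches.
\item The condition on $\beta_2$ in Theorem~\ref{th:memory} and the condition on the range in Theorem~\ref{th:range} are optimal up to absolute constants (Theorem~\ref{th:lower}).
\end{itemize}

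\section{Preliminary}
\textbf{Notation.} Squares, roots, quotients and $\phi$ act on vectors coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm. We write
\[
\sigma=1-\beta_2,\quad R_k=\max_i\|x_i\|_k,\quad G=R_\infty,\quad
p_i(w)=\frac1{1+e^{\ip{x_i}{w}}},\quad P(w)=\frac1n\sum_ip_i(w).
\]
Then $\nabla\ell_i=-p_ix_i$. A mini-batch is a probability vector $\xi_t\in\R^n$, and $g_t=\sum_i\xi_{t,i}\nabla\ell_i(w_t)$. The uniform probability vector is $\bar\xi$. The initial point $w_1$ is deterministic and arbitrary.

\medskip\noindent\textbf{Sampling Terminology.} Sampling is \emph{independent} if the $\xi_t$ are i.i.d.\ with mean $\bar\xi$. This includes full batches. It also includes sampling \emph{with replacement}, where each batch averages $b\le n$ independent uniform indices. Sampling is \emph{shuffled} if $b$ divides $n$ and each epoch of $n/b$ steps runs through a partition of the data into batches of size $b$, in any order. In the last two cases we put $N=n/b$.

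\begin{assumption}\label{as}
Throughout the paper:
\begin{enumerate}
\item \textbf{Separability.} Some $u$ has $\ip{u}{x_i}>0$ for all $i$.
\item \textbf{Calibration.} The function $\phi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, with $\phi(s)\ge s$ and $\epsilon:=\phi(0)>0$.
\end{enumerate}
\end{assumption}

Besides $s+\epsilon$, this allows $\sqrt{s^2+\epsilon^2}$, $\max\{s,\epsilon\}$ and the softplus calibration of \cite{tong}. We leave bias correction out of \eqref{eq:adam}. Remark~\ref{rem:bc} gives the changes needed to include it.

\begin{definition}
The \textbf{max-margin classifier} $\hat w$ is the vector of least Euclidean norm with $\ip{x_i}{\hat w}\ge1$ for all $i$. The \textbf{normalized margins} are
\[
\gamma_2=\max_{u\ne0}\frac{\min_i\ip{u}{x_i}}{R_2\|u\|},\qquad
\gamma=\max_{u\ne0}\frac{\min_i\ip{u}{x_i}}{\max\{R_2\|u\|,\;R_1\|u\|_\infty\}}.
\]
They satisfy $\gamma_2/\sqrt d\le\gamma\le\gamma_2\le1$.
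\end{definition}

We use one result from the literature. Let $w_t^{\rm GD}$ be GD on $L$, started at the origin, with a sufficiently small constant step. By \cite[Theorem 3]{soudry},
\begin{equation}\label{eq:gd}
w^{\rm GD}_t=\hat w\log t+O(\log\log t)
\end{equation}
on every separable data set.

\section{The Implicit Bias of \Adam{}}
The constant $\epsilon$ matters in two ways. It bounds the A-LR at all times, and it makes the A-LR nearly equal in all coordinates once the gradients are small.

\subsection{Bounded A-LR}
We start from a pathwise form of the bounded A-LR lemma of Tong, Liang and Bi \cite{tong}. It holds because $|g_{t,j}|\le G$, and hence $0\le v_{t,j}\le G^2$.

\begin{lemma}\label{lem:alr}\textbf{[Bounded A-LR]}
For all $t$ and $j$, $\;1/\phi(G)\le1/\phi(\sqrt{v_{t,j}})\le1/\epsilon$.
\end{lemma}

We measure the width of this range by
\[
\delta=\frac{\phi(G)-\epsilon}{\phi(G)+\epsilon}.
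\]
For $\phi(s)=s+\epsilon$ it equals $G/(G+2\epsilon)$.

\subsection{Small Loss Determines the Direction}

\begin{theorem}\label{th:bias}\textbf{[Implicit Bias]}
Let sampling be independent or shuffled, and let $\eta,\beta_1,\beta_2,\phi$ be arbitrary. Almost surely, either $\inf_tL(w_t)>0$ or
\begin{equation}\label{eq:goal}
\sup_t\|w_t-w_t^{\rm GD}\|<\infty,\qquad L(w_t)=O(1/t),\qquad
w_t=\hat w\log t+O(\log\log t).
\end{equation}
\end{theorem}

\begin{remark}
Under \eqref{eq:goal}, $w_t/\|w_t\|\to\hat w/\|\hat w\|$. The hyper-parameters and the sampling noise affect only a bounded offset. This offset is random and depends on $\epsilon$, so the theorem is consistent with the long transient found in \cite{fan}.
\end{remark}

\section{Convergence Analysis}
It remains to decide when the first alternative in Theorem~\ref{th:bias} has probability zero. Our main criterion compares the memory of $v_t$ with the length of an epoch.

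\begin{theorem}\label{th:memory}\textbf{[Long Memory]}
There is an absolute constant $c_0>0$ with the following property. Let sampling be with replacement, let $\beta_1\le\beta_2$, and suppose that
\[
N(1-\beta_2)\le c_0\gamma .
\]
Then there is $\eta_0>0$, depending only on $n,\gamma,\beta_2,R_1$, such that \eqref{eq:goal} holds almost surely for every $\eta\le\eta_0$, every $\phi$ and every $w_1$.
\end{theorem}

In the next two results the learning rate is unrestricted.

\begin{theorem}\label{th:range}\textbf{[Narrow A-LR]}
Let sampling be independent or shuffled. If $\delta<\gamma_2$, then \eqref{eq:goal} holds almost surely for all $\eta,\beta_1,\beta_2$ and $w_1$.
\end{theorem}

\begin{theorem}\label{th:any}\textbf{[Slowly Varying A-LR]}
Let sampling be independent or shuffled. For every data set and all $\eta,\beta_1,\phi$, there is $\beta^*<1$ such that \eqref{eq:goal} holds almost surely for all $\beta_2\in[\beta^*,1)$ and all $w_1$.
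\end{theorem}

Some condition is needed, and the first two are of the right order.

\begin{theorem}\label{th:lower}\textbf{[Sharpness]}
Let $\phi(s)=s+\epsilon$ and let sampling be with replacement. Say that \Adam{} \emph{fails} if, for every $\eta>0$, there is an initial point from which $L(w_t)\to\infty$ with probability at least $0.99$.
\begin{enumerate}
\item There is an absolute constant $N_0$ with the following property. For all $n,b$ with $N\ge N_0$ and all $\beta_1\le\beta_2$, there are $n$ points in $\R^4$ with $\gamma\ge\min\{1,N(1-\beta_2)\}/2500$ on which \Adam{} fails for all sufficiently small $\epsilon>0$.
\item For every $\epsilon\ge1$, there are three points in $\R^3$ with $\delta<9\gamma_2$ on which \Adam{} with $b=1$ and $\beta_1=\beta_2=0$ fails.
\end{enumerate}
\end{theorem}

\begin{corollary}\textbf{[Threshold]}
Let sampling be with replacement, with $N\ge N_0$, $\beta_1\le\beta_2$ and $0<\gamma_0\le1/2500$. Consider the claim that \Adam{} satisfies \eqref{eq:goal} almost surely, on every set of $n$ points with $\gamma\ge\gamma_0$, for every $\epsilon>0$, all small $\eta$ and every $w_1$. The claim is true if $1-\beta_2\le c_0\gamma_0\,b/n$. It is false if $1-\beta_2\ge2500\,\gamma_0\,b/n$.
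\end{corollary}

\begin{remark}
The threshold does not depend on $\beta_1\le\beta_2$, so momentum cannot replace a long second-moment memory. It depends on $\beta_2$ and $b$ only through $b/(1-\beta_2)$, the number of samples that $v_t$ remembers.
\end{remark}

\begin{remark}
The threshold is located for small learning rates. Theorem~\ref{th:any} is qualitative: its $\beta^*$ depends on $\eta$ and $\epsilon$, and the value that our proof gives is extremely close to one.
\end{remark}

\section{Conclusion}
With $\epsilon>0$, stochastic \Adam{} learns the same linear classifier as GD whenever it drives the logistic loss to zero. At small learning rates, a second-moment memory of order $1/\gamma$ epochs is sufficient for this, and it is necessary in the worst case. A narrow range of the A-LR is sufficient at every learning rate. We do not know whether the memory needed at large learning rates can be bounded independently of $\epsilon$.

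\appendix
\section*{Appendix}
\section{Details of the Analysis}
The letters $c$ and $C$ denote positive constants that may change from line to line. Each proof says what they may depend on. We put $U_t=m_t/\phi(\sqrt{v_t})$, $P_t=P(w_t)$, $\kappa=\beta_1/(1-\beta_1)$, and
\[
q_t=\sum_i\xi_{t,i}\,p_i(w_t),\qquad M_t=\beta_1M_{t-1}+(1-\beta_1)q_t,\qquad M_0=0 .
\]
The numbers $P_t,q_t,M_t$ lie in $[0,1]$, and $q_t\le nP_t$.

\subsection{Prepared Lemmas}

\begin{lemma}\label{lem:loss}\textbf{[Loss]}
\begin{enumerate}
\item The functions $\log p_i$ and $\log\ell_i$ are $1$-Lipschitz in $\ip{x_i}{w}$. Also $p_i=1-e^{-\ell_i}\le\ell_i$ and $0\preceq\nabla^2\ell_i\preceq p_ix_ix_i^\top$.
\item The distance between two solutions of $W'=-\nabla L(W)$ is nonincreasing. If $L(W(0))\le1/n$, then $1/L(W(s))\ge1/L(W(0))+\gamma_2^2R_2^2s/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by differentiation. The first claim of part 2 is the monotonicity of $\nabla L$. If $L\le1/n$, then every $\ell_i\le1$, so $p_i\ge\ell_i/2$. Hence $\|\nabla L\|\ge\gamma_2R_2P\ge\gamma_2R_2L/2$. Now use $(1/L)'=\|\nabla L\|^2/L^2$.
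\end{proof}

In particular, $L$ tends to zero along a sequence of points exactly when $P$ does.

\begin{lemma}\label{lem:mom}\textbf{[Momentum]}
Let $u$ be a unit vector attaining $\gamma_2$. The following hold with constants that do not depend on $\beta_2$ or $w_1$.
\begin{enumerate}
\item $\|g_t\|\le R_2q_t$ and $-\ip{u}{g_t}\ge\gamma_2R_2q_t$. The same holds for $(m_t,M_t)$, and $\|w_{t+1}-w_t\|\le CM_t$.
\item $m_t=g_t+\kappa(m_{t-1}-m_t)$, $\;\sum_{k=s}^tM_k\le\kappa M_{s-1}+\sum_{k=s}^tq_k$, and $\sum_{k\le t}M_k^2\le\sum_{k\le t}q_k^2$.
\item Under shuffled sampling, the sum of $\xi_t-\bar\xi$ over any interval has $\ell_1$ norm at most $4N$. For $t,t'$ in an epoch $\mathcal E$, we have $P_{t'}\ge cP_t$ and $\sum_{k\in\mathcal E}q_k\ge cP_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the definitions and Lemma~\ref{lem:alr}. In part 2, the identity rearranges \eqref{eq:adam}, the second claim sums the same identity for $M_t$, and the third is Jensen's inequality. In part 3, complete epochs contribute zero to the sum. Steps are bounded, so by Lemma~\ref{lem:loss} each $p_i$ changes by a bounded factor within an epoch, and every index is used in that epoch.
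\end{proof}

For a bounded real sequence $\mathbf g=(g^{(k)})_{k\ge0}$, define
\[
\pi_k=(1-\beta_1)\beta_1^k,\quad\omega_k=\sigma\beta_2^k,\quad
m(\mathbf g)=\sum_k\pi_kg^{(k)},\quad v(\mathbf g)=\sum_k\omega_k(g^{(k)})^2,
\]
and $U(\mathbf g)=m(\mathbf g)/\phi(\sqrt{v(\mathbf g)})$. Thus $U_{t,j}=U(g_{t,j},\dots,g_{1,j},0,0,\dots)$. We write $\tilde v_k=v(\mathbf g)-\omega_k(g^{(k)})^2$ for the second moment with term $k$ removed.

\begin{lemma}\label{lem:step}\textbf{[Step Map]}
If $\beta_1\le\beta_2$, then $m(\mathbf g)^2\le v(\mathbf g)/\sigma$, $\;|U(\mathbf g)|\le\sigma^{-1/2}$, and
\[
|U(\mathbf g)-U(\mathbf g')|\le\frac{2\sigma^{-1/2}\sqrt{v(\mathbf g-\mathbf g')}}{\phi(\sqrt{v(\mathbf g')})}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $m^2\le\sum_k\pi_k(g^{(k)})^2\le v/\sigma$. Since $\phi(s)\ge s$, this bounds $U$. Let $H,H'$ be the two denominators. Then
\[
U-U'=\frac{m-m'}{H'}+U\,\frac{H'-H}{H'}.
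\]
The claim follows because $m$ is linear, $\sqrt v$ is a seminorm and $\phi$ is $1$-Lipschitz.
\end{proof}

\subsection{Implicit Bias}
We compare \Adam{} with gradient flow after two changes of variable. One removes the momentum, as in \cite{yang}. The other removes the noise, as in the perturbed-state method of stochastic approximation \cite{kushner}. Put $h=\eta/\epsilon$.

\begin{lemma}\label{lem:capture}\textbf{[Capture]}
For every $A>0$ there is $k_0\ge n$ with the following property. Suppose that
\begin{equation}\label{eq:small}
\max\big\{L(w_\tau),\ \|m_{\tau-1}\|,\ \|\sqrt{v_{\tau-1}}\|_\infty\big\}\le1/k_0,
\end{equation}
and that $Z_k=\sum_{l=\tau}^{\tau+k-1}(\xi_l-\bar\xi)$ satisfies $\|Z_k\|_1\le Ak^{2/3}$ for all $k$. Let $W$ be the gradient flow with $W(0)=w_\tau$. Then $\|w_{\tau+k}-W(hk)\|\le1$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Shift time so that $\tau=0$, and let $\lambda_k=1/(k+k_0)$. Constants may depend on $A$, the data and the hyper-parameters, but not on $k_0$ or on the time. By Lemma~\ref{lem:loss}, all the $\ell_i$, their gradients and their Hessians are $O(\lambda_k)$ on the ball of radius $3$ about $W(hk)$. For large $k_0$, every point used at step $k$ below lies in this ball.

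Assume the claim for all $k\le K$. For these $k$ we have $g_k=O(\lambda_k)$. For $0\le l\le k$ we have $\lambda_l\le(1+k-l)\lambda_k$. Summing against the geometric weights and using \eqref{eq:small} shows that $m_{k-1}$, $m_k$ and $\sqrt{v_k}$ are $O(\lambda_k)$. Since $|1/\phi(s)-1/\epsilon|\le s/\epsilon^2$,
\[
w_{k+1}-w_k=-hm_k+O(\lambda_k^2)=O(\lambda_k).
\]
For $k\le K+1$ define
\[
y_k=w_k-h\kappa m_{k-1}+h\sum_iZ_{k,i}\nabla\ell_i(w_k),
\]
so that $y_k-w_k=O(\lambda_k^{1/3})$. We have
\[
m_k+\kappa(m_k-m_{k-1})=g_k=\nabla L(w_k)+\sum_i(Z_{k+1,i}-Z_{k,i})\nabla\ell_i(w_k).
\]
Therefore, for $k\le K$,
\begin{align*}
y_{k+1}-y_k&=-h\nabla L(w_k)+h\sum_iZ_{k+1,i}\big(\nabla\ell_i(w_{k+1})-\nabla\ell_i(w_k)\big)+O(\lambda_k^2)\\
&=-h\nabla L(y_k)+O(\lambda_k^{4/3}).
\end{align*}
The time-$h$ flow maps $y_k$ to $y_k-h\nabla L(y_k)+O(\lambda_k^2)$, and it does not increase distances. So the errors add:
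\[
\|w_{K+1}-W(h(K+1))\|\le Ck_0^{-1/3}+C\sum_{k\ge0}\lambda_k^{4/3}\le Ck_0^{-1/3}.
\]
This is at most $1$ for large $k_0$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
Constants may depend on the data and the hyper-parameters. Steps are bounded, so Lemma~\ref{lem:loss} gives
\[
\|g_{t-k}\|\le\min\{R_2,\;Ce^{Ck}L(w_t)\}.
\]
By dominated convergence, $m_{t-1}$ and $v_{t-1}$ tend to zero along any subsequence on which $L(w_t)\to0$. Fix $A$, and let $\tau$ be the first time at which \eqref{eq:small} holds. Then $\tau<\infty$ whenever $\inf_tL(w_t)=0$.

Under shuffled sampling, the condition on $Z_k$ holds with $A=4N$. Under independent sampling, the event $\{\tau=t\}$ depends only on $\xi_1,\dots,\xi_{t-1}$. By Hoeffding's inequality, the probability that $\tau<\infty$ and the condition fails is at most $2n\sum_{k\ge1}\exp(-2A^2k^{1/3}/n^2)$. This tends to zero as $A\to\infty$. Hence, almost surely on $\{\inf_tL(w_t)=0\}$, the conclusion of Lemma~\ref{lem:capture} holds for some $\tau$.

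By Lemma~\ref{lem:loss}, both $L(W(s))$ and $\|W'(s)\|$ are $O(1/s)$. Thus $L(w_t)=O(1/t)$, and $W(h(t-\tau))-W(t)$ is bounded. So $w_t-W(t)$ is bounded.

GD is the case of \eqref{eq:adam} with full batches, $\beta_1=0$ and $\phi(s)=\max\{s,G\}$, and its loss tends to zero by \eqref{eq:gd}. So it also stays within bounded distance of a gradient flow. Two gradient flows stay within bounded distance of each other. Together with \eqref{eq:gd}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Long Memory}
Discard the coordinates in which every $x_i$ vanishes, since they never move. Fix $w$, and let $\mathbf g=(g^{(k)})_{k\ge0}$ be i.i.d.\ mini-batch gradients at $w$. Define $F(w)$ by $F_j(w)=\E\,U(\mathbf g_j)$. Up to sign, this is the \Adam{} vector field of Dereich and Jentzen \cite{dereich}. Put
\[
\mu=\nabla L(w),\quad r_j^2=\E(g_j^{(0)})^2,\quad a_j=\frac1n\sum_ip_i(w)|x_{i,j}|,\quad
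Q(w)=\sum_j\frac{r_j^2}{r_j+\epsilon}.
\]
As in \cite{ward,defossez}, we compare the A-LR with one that is independent of the sampled gradient. A negative moment of $\tilde v_k$ makes the resulting error linear in $\sigma$, which is what the sharp threshold requires.

\begin{lemma}\label{lem:align}\textbf{[Alignment]}
There are absolute constants $c_0,C$ such that, if $N\sigma\le c_0\gamma$, then for all $w$ and $j$,
\[
\frac{a_j}{\sqrt n}\le r_j\le2\sqrt N a_j,\qquad
\E\frac1{\phi(\sqrt{v(\mathbf g_j)})}\le\frac C{r_j+\epsilon},\qquad
\ip{\nabla L(w)}{F(w)}\ge\frac{\gamma^2}{16N}\,Q(w).
\]
\end{lemma}
\begin{proof}
All constants are absolute. In Steps 1--3 we fix $j$ and drop it from the notation.

\emph{Step 1: moments.} Each $g^{(k)}$ is distributed as the mean $g$ of $b$ independent copies of a variable $y$ that is uniform on $n$ values, with $\E y=\mu$ and $\E|y|=a$. We have $r^2=\mu^2+\operatorname{Var}(y)/b$ and $a^2\le\E y^2\le na^2$. This gives the first claim. Since $(y-\mu)^2\le n\operatorname{Var}(y)$, expanding the fourth power gives $\E(g-\mu)^4\le(N+3)\operatorname{Var}(g)^2$. Hence
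\[
\E g^4\le32Nr^4,\qquad\E|g|^3\le6\sqrt Nr^3 .
\]

\emph{Step 2: a negative moment.} Take $c_0\le e^{-4}/256$. Split the indices into consecutive blocks of length $\lceil1/\sigma\rceil$, numbered from $0$, and delete the index $k$. Each block keeps at least $1/(2\sigma)$ indices. Call a block good if the sum of $(g^{(l)})^2$ over it is at least $r^2/(4\sigma)$. By Chebyshev's inequality, each block fails to be good with probability at most $256N\sigma\le e^{-4}$, independently of the others.

On block $i$ we have $\beta_2^l\ge e^{-2(i+1)}$. So $\tilde v_k\ge e^{-2(i+1)}r^2/4$ if block $i$ is good. Summing over the position of the first good block gives
\[
\E\,\tilde v_k^{-3/2}\le8r^{-3}\sum_{i\ge0}e^{-4i}e^{3(i+1)}\le Cr^{-3}.
\]
Now use $\max\{s,\epsilon\}\le\phi(s)\le s+\epsilon$, $\;\E\tilde v_k\le r^2$ and Jensen's inequality:
\begin{equation}\label{eq:neg}
\frac1{r+\epsilon}\le\E\frac1{\phi(\sqrt{\tilde v_k})}\le\frac C{r+\epsilon},\qquad
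\E\frac1{\tilde v_k\,\phi(\sqrt{\tilde v_k})}\le\frac C{r^2(r+\epsilon)}.
\end{equation}
Since $v\ge\tilde v_k$, the second claim follows.

\emph{Step 3: the bias.} The properties of $\phi$ give
\[
0\le\frac1{\phi(\sqrt{\tilde v_k})}-\frac1{\phi(\sqrt v)}
\le\frac{\sqrt v-\sqrt{\tilde v_k}}{\phi(\sqrt{\tilde v_k})^2}
\le\frac{\sigma(g^{(k)})^2}{2\tilde v_k\,\phi(\sqrt{\tilde v_k})}.
\]
The variables $g^{(k)}$ and $\tilde v_k$ are independent. By Step 1 and \eqref{eq:neg},
\[
\mu\,\E\frac{g^{(k)}}{\phi(\sqrt v)}\ge\frac{\mu^2}{r+\epsilon}-C\sigma\sqrt N\,\frac{|\mu|\,r}{r+\epsilon}.
\]
Let $B=\sum_j\mu_j^2/(r_j+\epsilon)$. Average over $k$ with weights $\pi_k$, sum over $j$, and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:field}
\ip{\mu}{F}\ge B-C\sigma\sqrt{NBQ}.
\end{equation}

\emph{Step 4: the margin.} Choose $u$ with $R_2\|u\|\le1$, $R_1\|u\|_\infty\le1$ and $\ip{u}{x_i}\ge\gamma$ for all $i$. Then
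\[
\gamma^2P^2\le\ip{u}{\mu}^2\le B\sum_ju_j^2(r_j+\epsilon).
\]
We have $Q\le\|r\|_1$ and $\epsilon Q\le\|r\|^2$. By Step 1, $\|r\|_l\le2\sqrt NR_lP$ for $l=1,2$. Therefore
\[
Q\sum_ju_j^2(r_j+\epsilon)\le\|u\|_\infty^2\|r\|_1^2+\|u\|^2\|r\|^2\le8NP^2.
\]
The last two displays give $Q\le8NB/\gamma^2$. By \eqref{eq:field}, $\ip{\mu}{F}\ge(1-CN\sigma/\gamma)B$. For small $c_0$ this is at least $B/2\ge\gamma^2Q/(16N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
Constants depend only on $n$ and $\sigma$. By Lemma~\ref{lem:step}, one step changes each $\ip{x_i}{w}$ by at most $\rho=\eta R_1\sigma^{-1/2}$. So $k$ steps change each $p_i$ and each $a_j$ by a factor of at most $e^{\rho k}$. Let $T\ge1$ be an integer, and assume $\rho\le\min\{\sigma/4,1/T\}$. Since $|g_{t,j}|\le na_j(w_t)$,
\[
v_{t,j}\le n^2a_j(w_t)^2\,\sigma\sum_{k\ge0}e^{-\sigma k/2}\le4n^2a_j(w_t)^2 .
\]
Lemma~\ref{lem:step} then gives
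\begin{equation}\label{eq:U}
|U_{t,j}|\le\sigma^{-1/2}\min\Big\{1,\frac{2na_j(w_t)}{\epsilon}\Big\}\le C\frac{a_j(w_t)}{a_j(w_t)+\epsilon}.
\end{equation}

Let $\E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. Write $a_j=a_j(w_t)$ and $\theta=\rho T+\beta_2^{T/2}$. Let $g^{(k)}$ be the gradient at the fixed point $w_t$ on the batch $\xi_{t+T-k}$ if $k\le T$, and on a fresh independent batch if $k>T$. Then $\E_tU(\mathbf g_j)=F_j(w_t)$.

Let $\mathbf g'=(g_{t+T},\dots,g_1,0,\dots)$ be the true history. For $k\le T$, the $k$th terms of $\mathbf g_j$ and $\mathbf g'_j$ differ by at most $2n\rho Ta_j$. The terms with $k>T$ contribute at most $\beta_2^{T/2}(\sqrt{v_{t-1,j}}+na_j)$ to $\sqrt{v(\mathbf g_j-\mathbf g_j')}$. Hence $\sqrt{v(\mathbf g_j-\mathbf g_j')}\le C\theta a_j$. By Lemmas~\ref{lem:step} and~\ref{lem:align},
\begin{equation}\label{eq:avg}
|\E_tU_{t+T,j}-F_j(w_t)|\le C\theta\,\frac{a_j}{a_j+\epsilon}.
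\end{equation}

Taylor's formula and Lemma~\ref{lem:loss} give
\[
L(w_{t+T+1})-L(w_{t+T})\le-\eta\ip{\nabla L(w_{t+T})}{U_{t+T}}+C\eta\rho\sum_ja_j|U_{t+T,j}|.
\]
We also have $|\partial_jL(w_t)|\le a_j$ and $|\partial_jL(w_{t+T})-\partial_jL(w_t)|\le2\rho Ta_j$. By the first claim of Lemma~\ref{lem:align}, $\sum_ja_j^2/(a_j+\epsilon)\le CQ(w_t)$. Combining these facts with \eqref{eq:U}, \eqref{eq:avg} and the third claim of that lemma yields
\[
\E_t\big[L(w_{t+T+1})-L(w_{t+T})\big]\le-\eta\Big(\frac{\gamma^2}{16n}-C\theta\Big)Q(w_t).
\]
Choose $T$, and then $\eta_0$, so that the assumption on $\rho$ holds and $C\theta\le\gamma^2/(32n)$ for all $\eta\le\eta_0$. These choices involve only $n,\gamma,\sigma,R_1$. Since $L\ge0$, summing over $t$ gives $\sum_t\E Q(w_t)<\infty$. So almost surely $a_j(w_t)\to0$ for all $j$. No $x_i$ is zero, so $L(w_t)\to0$, and Theorem~\ref{th:bias} applies.
\end{proof}

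\subsection{Narrow A-LR}
As in the perceptron convergence proof \cite{novikoff}, we follow the angle between $w_t$ and a separator.

\begin{proof}[Proof of Theorem~\ref{th:range}]
By Lemma~\ref{lem:alr}, $w_{t+1}-w_t=-\nu(I+E_t)m_t$, where $\nu=\frac\eta2\big(\frac1\epsilon+\frac1{\phi(G)}\big)$ and $E_t$ is diagonal with $\|E_t\|\le\delta$. Let $u$ be as in Lemma~\ref{lem:mom}.

Consider the event $\inf_tP_t>0$, and allow constants to depend on the sample path. Almost surely on this event, $\sum_{k\le t}q_k\ge ct$ for large $t$. Under independent sampling this is the strong law for the bounded martingale differences $q_k-P_k$. Under shuffled sampling it is Lemma~\ref{lem:mom}. Since $M_k\ge(1-\beta_1)q_k$, we also have $\sum_{k\le t}M_k\ge ct$, and hence $\sum_tM_t/t=\infty$.

By Lemma~\ref{lem:mom}, $\ip{u}{w_{t+1}-w_t}\ge\nu R_2(\gamma_2-\delta)M_t$. So $ct\le\ip{u}{w_t}\le\|w_t\|\le Ct$ for large $t$. Next, $z/(1+e^z)\le1$ for all real $z$, so $-\ip{g_k}{w_k}\le1$. Since steps are bounded,
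\[
-\ip{m_t}{w_t}\le\sum_k\pi_k(1+Ck)\le C .
\]

Let $f(w)=\ip{u}{w}/\|w\|$. Its gradient is $\big(u-f(w)w/\|w\|\big)/\|w\|$, which has norm at most $1/\|w\|$. Its Hessian is $O(\|w\|^{-2})$. For large $t$ we have $0<f(w_t)\le1$, and so
\[
f(w_{t+1})-f(w_t)\ge\frac{\nu}{\|w_t\|}\Big(\gamma_2R_2M_t-\frac C{\|w_t\|}-\delta R_2M_t\Big)-\frac C{t^2}
\ge\frac{cM_t}t-\frac C{t^2}.
\]
Summing gives $f(w_t)\to\infty$, which is impossible. So $\inf_tP_t=0$ almost surely, and Theorem~\ref{th:bias} applies.
\end{proof}

\subsection{Slowly Varying A-LR}
The idea is that all gradients point into one half-space, so over a long window the square of their sum exceeds the sum of their squares. The same property of separable data underlies the large-step analysis of GD in \cite{wu}.

\begin{proof}[Proof of Theorem~\ref{th:any}]
Let $T\ge8n$ be even, $I_s=\{s,\dots,s+T-1\}$ and $S_s=\sum_{t\in I_s}q_t$. The constants $c,C$ do not depend on $T$, $\beta_2$ or $w_1$. The constant $C'$ may depend on everything except the horizon $J$. Under shuffled sampling we fix the order of the batches, so expectations can be dropped.

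\emph{Step 1: one window.} Let $D$ be the diagonal matrix of the A-LR at time $s$. For $t\in I_s$ we have $\|v_t-v_s\|_\infty\le T\sigma G^2$, so the A-LR at time $t$ is within $C\sqrt{T\sigma}$ of $D$. By Lemma~\ref{lem:mom},
\[
w_t-w_s=-\eta D\Big(\sum_{k=s}^{t-1}g_k+\kappa(m_{s-1}-m_{t-1})\Big)+O\big(\sqrt{T\sigma}\,(S_s+M_{s-1})\big).
\]
Write $\|z\|_D^2=\ip{z}{Dz}$. By Lemmas~\ref{lem:alr} and~\ref{lem:mom},
\[
2\sum_{t\in I_s}\Big\langle g_t,D\sum_{k=s}^{t-1}g_k\Big\rangle
=\Big\|\sum_{t\in I_s}g_t\Big\|_D^2-\sum_{t\in I_s}\|g_t\|_D^2\ge cS_s^2-C\sum_{t\in I_s}q_t^2 .
\]
Now use $q_t\le CM_t$, and apply Young's inequality to $S_sM_{s-1}$ and $q_tM_{t-1}$. If $T\sigma$ is below a small constant, we obtain
\begin{equation}\label{eq:window}
\sum_{t\in I_s}\ip{g_t}{w_t-w_s}\le-cS_s^2+C\sum_{t=s-1}^{s+T-1}M_t^2 .
\end{equation}

\emph{Step 2: an upper bound on $\sum_s\E S_s^2$.} By convexity, the left side of \eqref{eq:window} is at least
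\[
\sum_{t\in I_s}\big(L(w_t)-L(w_s)\big)+\sum_{t\in I_s}\sum_i(\xi_{t,i}-\tfrac1n)\big(\ell_i(w_t)-\ell_i(w_s)\big).
\]
Under independent sampling the double sum has mean zero. Under shuffled sampling its absolute value is at most $C\sum_{t\in I_s}P_tM_t$. This follows from summation by parts, Lemma~\ref{lem:mom}, and $|\ell_i(w_{t+1})-\ell_i(w_t)|\le CP_tM_t$.

Sum over $s\le J$. The first sum telescopes, and its total is at least $-T\sum_{s\le T}L(w_s)\ge-C'$. Since $\sum_{t\le J}M_t^2\le n^2\sum_{t\le J}P_t^2$, we get
\begin{equation}\label{eq:upper}
\sum_{s\le J}\E S_s^2\le C'+CT\sum_{t\le J}\E P_t^2 .
\end{equation}

\emph{Step 3: a lower bound.} Let $Y_t=\sum_{k=1}^{T/2}q_{t+k}$. For $k\le T/2$, Lemma~\ref{lem:mom} gives $\|w_{t+k}-w_t\|\le C(1+Y_t)$. Hence $P_{t+k}\ge P_te^{-C(1+Y_t)}$. Put $\bar Y_t=\E[Y_t\mid\xi_1,\dots,\xi_t]$. We claim that
\[
\bar Y_t\ge cTP_t\,e^{-C(1+\bar Y_t)}.
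\]
Under independent sampling, replace each $q_{t+k}$ by its conditional mean $P_{t+k}$ and use Jensen's inequality. Under shuffled sampling, the $T/2$ steps contain at least $cT$ complete epochs, and Lemma~\ref{lem:mom} applies to each of them.

Given $K$, choose $T$ with $cTe^{-C(1+K)}\ge K$. Then $\bar Y_t\ge KP_t$. Indeed, this follows from $P_t\le1$ if $\bar Y_t\ge K$, and from the claim otherwise. If $T\le t\le J$ and $k\le T/2$, then at least $T/2$ windows $I_s$ with $s\le J$ contain both $t$ and $t+k$. Therefore
\begin{equation}\label{eq:lower}
\sum_{s\le J}\E S_s^2\ge\frac T2\sum_{t=T}^J\E[q_t\bar Y_t]\ge\frac{KT}2\sum_{t=T}^J\E[q_tP_t]\ge cKT\sum_{t\le J}\E P_t^2-C' .
\end{equation}
The last step uses $\E[q_tP_t]=\E P_t^2$ under independent sampling, and Lemma~\ref{lem:mom} under shuffled sampling.

Choose $K$ so that $cK$ in \eqref{eq:lower} exceeds $C$ in \eqref{eq:upper}. Then choose $T$ as in Step 3, and finally $\beta^*$ so that Step 1 applies. Letting $J\to\infty$ gives $\sum_t\E P_t^2<\infty$. So $L(w_t)\to0$ almost surely, and Theorem~\ref{th:bias} applies.
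\end{proof}

\subsection{Sharpness}
We use the mechanism of Reddi, Kale and Kumar \cite{reddi}: the A-LR damps a rare large gradient more than frequent small ones. The task is to realize it on separable data with a margin of the largest possible order.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $0<\alpha\le1/3$ let
\[
x_1=(2+3\alpha,-1,-1),\quad x_2=(-1,2+3\alpha,-1),\quad x_3=(-1,-1,2+3\alpha).
\]
In part 1, take $\alpha=\min\{1,N\sigma\}/1000$, append a zero coordinate to these points, and let $x_4=\dots=x_n=(0,0,0,1)$. Then $R_1\le5$ and $R_2\le\sqrt{11}$. The vector $u=(1,1,1,1)$ gives $\gamma\ge3\alpha/7$, which is at least the stated bound. In part 2, use the three points with $\alpha=1/(3\epsilon)$. Then $\gamma_2\ge1/(\sqrt{33}\,\epsilon)$ and $\delta\le3/(2\epsilon)<9\gamma_2$.

The first three coordinates evolve without reference to the fourth, and we consider only them. Let $w_t^\circ$ be the run of \Adam{} on the same batches with $p_1,p_2,p_3$ replaced by $1$. Its gradients $g_t^\circ$ are i.i.d. Each coordinate of $-bg_t^\circ$ has the law of
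\[
Y=(2+3\alpha)K_1-K_2-K_3,
\]
where $K_i$ counts the occurrences of index $i$ in a batch. Let $\mathbf Y$ be an i.i.d.\ sequence of copies of $Y$, and put
\[
\Delta=\E\,\frac{m(\mathbf Y)}{\sqrt{v(\mathbf Y)}+b\epsilon}.
\]

\emph{Step 1: if $\Delta<0$, then \Adam{} fails.} By Lemma~\ref{lem:step}, the steps of $w^\circ$ differ by geometrically small terms from a stationary ergodic sequence with mean $\eta\Delta(1,1,1)$. Hence, almost surely,
\[
\ip{x_i}{w_t^\circ-w_1}/t\to3\alpha\eta\Delta<0\qquad(i\le3).
\]
These steps do not depend on $w_1$. So there are $c,C$, independent of $w_1$, such that with probability at least $0.99$ we have $\ip{x_i}{w_t^\circ-w_1}\le C-ct$ for all $t$ and all $i\le3$.

Work on this event and take $w_1=-\Lambda(1,1,1)$. Suppose that $\|w_k-w_k^\circ\|\le1$ for all $k\le t$. Since $1-p_i(w)\le e^{\ip{x_i}{w}}$, we get $\|g_k-g_k^\circ\|\le Ce^{-3\alpha\Lambda-ck}$ for $k\le t$. By Lemma~\ref{lem:step},
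\[
\|w_{t+1}-w_{t+1}^\circ\|\le\frac{2\eta}\epsilon\sum_{k\le t}\sum_{l<k}\beta_2^{l/2}\|g_{k-l}-g^\circ_{k-l}\|\le Ce^{-3\alpha\Lambda},
\]
where $C$ does not depend on $t$ or $\Lambda$. For large $\Lambda$ this is at most $1$. By induction $\|w_t-w_t^\circ\|\le1$ for all $t$, so $L(w_t)\to\infty$.

\emph{Step 2: $\Delta<0$ in part 2.} Here
\[
3\Delta=\frac{2+3\alpha}{2+3\alpha+\epsilon}-\frac2{1+\epsilon},
\]
which is negative because $3\alpha(\epsilon-1)<2$.

\emph{Step 3: $\Delta<0$ in part 1.} By Lemma~\ref{lem:step} and bounded convergence, it is enough to treat $\epsilon=0$, with the convention $0/0=0$. Fix $k$ with $\pi_k>0$ and condition on $\tilde v_k$, computed for $\mathbf Y$. Put
\[
z=(\tilde v_k+\omega_k)^{-1/2},\qquad\zeta=\omega_kz^2\in(0,1].
\]
Then $y/\sqrt{\tilde v_k+\omega_ky^2}=z\,(y+e(y))$, where $e(0)=0$ and, for $y\ne0$,
\[
e(y)=y\Big(\big(1+\zeta(y^2-1)\big)^{-1/2}-1\Big).
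\]
We have $e(-1)=0$. The expression in the outer brackets is convex in $\zeta$ and vanishes at $\zeta=0$. Comparing it with its chord on $[0,1]$ and with its tangent at $0$ gives
\[
e(y)\le-\zeta\quad(y\ge2),\qquad|e(y)|\le\zeta\max\{1,|y|^3\}\quad(y\in\R).
\]
The sum $K=K_1+K_2+K_3$ is binomial with mean $3/N$, and $|Y|\le3K$. Moreover,
\[
\Pr(K_1=K=1)\ge\frac1N\Big(1-\frac3N\Big),\qquad
\E[K^3;K\ge2]\le\sum_{l\ge2}\frac{l^3}{l!}\Big(\frac3N\Big)^l=O(N^{-2}).
\]
If $K\le1$ and $K_1=0$, then $e(Y)=0$. So $\E\,e(Y)\le-\zeta/(2N)$ once $N$ exceeds an absolute constant $N_0\ge9$. Also $\E Y=3\alpha/N$.

Let $z_k=\E(\tilde v_k+\omega_k)^{-1/2}$ and $\bar z=\sum_k\pi_kz_k$. Since $\beta_1\le\beta_2$,
\[
\bar z\le\sum_k\pi_k\omega_k^{-1/2}\le\sigma^{-1/2}\frac{1-\beta_1}{1-\sqrt{\beta_1}}\le2\sigma^{-1/2}.
\]
This bound also justifies exchanging the sum over $k$ with the expectation. Jensen's inequality, followed by H\"older's inequality with the same bound, gives
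\[
N\Delta\le3\alpha\bar z-\frac12\sum_k\pi_k\omega_kz_k^3\le\bar z\Big(3\alpha-\frac{\sigma\bar z^2}8\Big).
\]
Finally, $\E\tilde v_k\le\E Y^2\le9\,\E K^2\le36/N$. By Jensen's inequality,
\[
\sigma\bar z^2\ge\frac{\sigma}{36/N+\sigma}\ge\frac{\min\{1,N\sigma\}}{37}>24\alpha .
\]
Hence $\Delta<0$.
\end{proof}

\begin{remark}\label{rem:bc}\textbf{[Bias Correction]}
Replacing $m_t$ and $v_t$ in the step by $m_t/(1-\beta_1^t)$ and $v_t/(1-\beta_2^t)$ changes the step by $O(\bar\beta^tM_t)$, where $\bar\beta=\max\{\beta_1,\beta_2\}$. The bound $\|w_{t+1}-w_t\|\le CM_t$ still holds with $C$ independent of $\beta_2$. All the theorems remain true, with these changes to the proofs.
\begin{itemize}
\item In Lemma~\ref{lem:capture}, also require $\tau\ge k_0$. The new error is then $O(\lambda_k^2)$.
\item In Theorems~\ref{th:range} and~\ref{th:any}, the new error is summable. It is absorbed into the terms $C/t^2$ and $C'$, respectively.
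\item In Theorem~\ref{th:memory}, Jensen's inequality bounds the square of the corrected $m_t$ by $v_t/\sigma$, so the bound $\rho$ and \eqref{eq:U} are unchanged. At time $t+T$, the correction changes $m$ and $\sqrt v$ by at most $C\beta_2^Ta_j$, so \eqref{eq:avg} still holds.
\item In Theorem~\ref{th:lower}, apply the correction to $w^\circ$ as well. This changes only the constants in Step 1.
\end{itemize}
\end{remark}

\end{document}
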